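# Hybrids of Constraint-Based and Noise-Based Algorithms Can Beat Both: Near-Optimal Edge Orientation in Sparse Linear Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrids of constraint-based and noise-based causal discovery have been presented as a compromise between the two families. We prove that a hybrid can need far less data than either family. We consider linear time series with bounded degree, well-conditioned covariance, sub-Gaussian noise and no hidden confounders, under strong adjacency and orientation faithfulness. Suppose that every noise has a higher cumulant of size at least $\kappa$. Let $m(e)$ be the least number of edges that must be reversed in order to reverse the instantaneous edge $e$ within the Markov equivalence class. Up to factors polylogarithmic in the number $d$ of series, the trajectory length that is necessary and sufficient to certify the direction of $e$ is
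$$1+\frac{1}{\kappa^2\sqrt{m(e)}}.$$
If all fourth cumulants have size at least $\kappa$ and a common sign, $\sqrt{m(e)}$ is replaced by $m(e)$. One polynomial-time algorithm attains both rates. On a directed path with $\kappa=d^{-1/4}$, it certifies almost all edges from polylogarithmically many observations. There, a method that does not assume faithfulness needs of order $\sqrt d$ observations for any one edge, and a method that does not assume a functional model certifies none.

## 1 Introduction

In a time series, lagged causal relations are oriented by time. Instantaneous relations need another source of information. Constraint-based methods use conditional independence and a faithfulness assumption, and they stop at a Markov equivalence class. Noise-based methods use a functional model, such as linear mechanisms with non-Gaussian noise. They can orient every edge, but they need many observations when the noise is nearly Gaussian.

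Bystrova et al. (2023) combine the two families in two ways. Their NBCB class finds a causal order from the noise and then prunes edges. Their CBNB class finds the skeleton and then orients each *undirected cycle group* separately. Their guarantees assume perfect independence information. From experiments they conclude that, when all assumptions hold, a hybrid is a trade-off between its components. They also see no theoretical reason to run one step before the other.

This leaves a basic question open. A hybrid pays for the assumptions of both families. Can it obtain something that neither family obtains alone?

It can, because the edges of an equivalence class cannot be reversed independently. Reversing one edge may force many others to be reversed, and each of them leaves a faint trace in the higher cumulants. These traces can be added up even when none is detectable alone. Without faithfulness this fails, since an edge can then be reversed locally by adding a few edges whose effects cancel.

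For sparse, well-conditioned linear models with sub-Gaussian noise, we prove the following.

- A hybrid algorithm is sound under strong adjacency faithfulness. If strong orientation faithfulness also holds, it attains the rates in the abstract for all edges at once, without knowing $\kappa$ (Theorem 1).
- These rates are optimal up to polylogarithmic factors, for every admissible graph, choice of coefficients and edge (Theorem 2).
- On a directed path, the gain is unavailable to either pure family, and to any hybrid that treats cycle groups separately. The gap is between polylogarithmic and polynomial sample sizes (Theorem 3 and Corollary 1).

Section 2 sets out the model and Section 3 reviews earlier work. Section 4 gives the algorithm and the theorems, and Section 5 applies them to an example. Sections 6 and 7 discuss the results and conclude. All proofs are in Appendix A.

## 2 Background

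There are $d\ge2$ time series. We write $\mathbb V_t$ for their nodes at time $t$, $\gamma$ for the maximal lag, and $\mathbb V^{\mathrm w}=\mathbb V_{t-\gamma}\cup\dots\cup\mathbb V_t$ for the window. The full-time causal graph $\mathcal G$ is acyclic, respects time and is invariant under time shifts. Each node $v$ obeys
$$X_v=\sum_{u\in\mathrm{Pa}(v)}\beta_{vu}X_u+\sigma_v\xi_v .$$
The noises $\xi_v$ are independent, with mean 0 and variance 1. The nonzero coefficients $\beta_{vu}$, the scales $\sigma_v>0$ and the noise laws are invariant under time shifts.

We observe the vectors $\mathbf X_1,\dots,\mathbf X_T$, started from $\mathbf X_t=0$ for $t\le0$. Thus $\mathbf X_t=\sum_{0\le\ell<t}A_\ell\boldsymbol\xi_{t-\ell}$ for some matrices $A_\ell$. Population moments refer to the stationary process, in which the sum runs over all $\ell\ge0$. The partial covariance $\Sigma_{uv\cdot\mathbb S}$ is the covariance of the residuals of $X_u$ and $X_v$ after linear regression on $X_{\mathbb S}$.

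**Running example.** The *directed path* has no lagged edges, and at each time
$$X_1=\xi_1,\qquad X_{k+1}=\tfrac12X_k+\tfrac{\sqrt3}{2}\xi_{k+1}\quad(1\le k<d).$$

### 2.1 Assumptions

Fix $\Delta$, $\gamma$, $K\ge10$, $\lambda>0$ and $R\ge4$. Constants $c,C>0$ and bounds $O(1)$ depend only on these five numbers, and may change from line to line.

**Assumption 1 (Regularity).** Every node has at most $\Delta$ neighbours in $\mathcal G$. For all $\ell$, $\|A_\ell\|_{\mathrm{op}}\le Ke^{-\ell/K}$. The covariance matrix of any finite set of nodes has eigenvalues in $[1/K,K]$. Every noise satisfies $\mathbb E\exp(\xi_v^2/K)\le2$.

The next two assumptions are quantitative forms of those of Ramsey et al. (2006). In both, $u\in\mathbb V^{\mathrm w}$, $v\in\mathbb V_t$, and $\mathbb S$ ranges over the subsets of $\mathbb V^{\mathrm w}\setminus\{u,v\}$ of size at most $\Delta$.

**Assumption 2 (Strong adjacency faithfulness).** If $u$ and $v$ are adjacent, then $|\Sigma_{uv\cdot\mathbb S}|\ge\lambda$ for all $\mathbb S$.

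**Assumption 3 (Strong orientation faithfulness).** Let $u-w-v$ be an unshielded triple with $w\in\mathbb V_t$. If $w$ is a collider, then $|\Sigma_{uv\cdot\mathbb S}|\ge\lambda$ for all $\mathbb S$ containing $w$. Otherwise, this bound holds for all $\mathbb S$ omitting $w$.

Let $\mathrm{cum}_r$ denote the cumulant of order $r$.

**Assumption 4 (Non-Gaussianity).** Every noise satisfies $\max_{3\le r\le R}|\mathrm{cum}_r(\xi_v)|\ge\kappa$.

**Assumption 4⁺ (Common sign).** Either $\mathrm{cum}_4(\xi_v)\ge\kappa$ for all $v$, or $\mathrm{cum}_4(\xi_v)\le-\kappa$ for all $v$.

The number $\kappa>0$ may shrink as $d$ grows.

### 2.2 Reversal cost and sound procedures

Let $[\mathcal G]$ be the set of full-time causal graphs with the same skeleton and unshielded colliders as $\mathcal G$.

**Definition 1 (Reversal cost).** For an edge $e$ within $\mathbb V_t$, $m(e)$ is the least number of edges within $\mathbb V_t$ on which $\mathcal G$ differs from a member of $[\mathcal G]$ that reverses $e$. If there is no such member, $m(e)=\infty$.

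In the running example $m(k\to k+1)=k$. Reversing this edge without creating a collider requires reversing all earlier edges.

A *procedure* outputs a set of directed instantaneous edges, which we call its claims. It may leave edges undecided.

**Definition 2 (Soundness).** A procedure is *$\alpha$-sound* on a class of models if, in every model of the class, all its claims are true with probability at least $1-\alpha$.

We distinguish the families by the class on which they are sound. A constraint-based procedure is sound without a functional model. A noise-based procedure is sound without faithfulness. A hybrid may rely on both. Our lower bounds therefore apply whatever statistics a procedure computes.

## 3 Related works

*Constraint-based methods* recover a sparse Gaussian equivalence class from logarithmically many samples under strong faithfulness (Kalisch and Bühlmann, 2007). We use the conservative collider rule of Ramsey et al. (2006). We also use the structure theory of Meek (1995), Chickering (1995) and Andersson et al. (1997), and the partition of a class according to its source from He et al. (2015).

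*Noise-based methods* for linear models go back to Shimizu et al. (2006) and, for time series, Hyvärinen et al. (2008). Wang and Drton (2020) and Oh et al. (2025) give high-dimensional guarantees. Sums of squared cross-cumulants are classical contrasts in independent component analysis (Comon, 1994).

*Hybrid methods* include PClingam (Hoyer et al., 2008), the algorithms of Assaad et al. (2021) and Bystrova et al. (2023), and the sequential method of Huang and Zhou (2025). Hoyer et al. determine which edges are identifiable when some noises are exactly Gaussian. The closest finite-sample work is that of Tramontano et al. (2022), who orient the skeleton of a polytree using cumulants and collider tests. Their guarantee requires the cumulant signal to be detectable on single edges. To our knowledge, no earlier bound covers the range $T\ll\kappa^{-2}$ or depends on the reversal cost.

The idea that evidence about direction accumulates along a chain is familiar from tests for the arrow of time (Peters et al., 2009). It also appears in the population score gaps for directed trees of Jakobsen et al. (2022). Our lower bound uses the random-sign method of minimax testing (Ingster and Suslina, 2003).

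## 4 A hybrid that pools evidence

The edges within $\mathbb V_t$ that have $m(e)<\infty$ form an undirected graph. Its connected components are the *chain components*. We call a chain component *free* if none of its nodes has a parent outside it. Every member of $[\mathcal G]$ has exactly one source in each free component. The new step of the algorithm locates this source.

### 4.1 Probes

We view linear forms in the variables as elements of $L^2$, so that the inner product is the covariance. A *probe* is a finite set of nodes $\mathbb W$ together with the orthogonal projection $\Pi$ onto a subspace of $\mathrm{span}(X_{\mathbb W})$. Put $\Pi^\perp=1-\Pi$. The probe's vector $\theta$ lists the joint cumulants
$$\mathrm{cum}\big(\Pi X_{w_1},\,\Pi^\perp X_{w_2},\,X_{w_3},\dots,X_{w_r}\big),\qquad 3\le r\le R,\quad w_1,\dots,w_r\in\mathbb W .$$
Its scalar is
$$\psi=\sum_{w,w'\in\mathbb W}\mathrm{cum}\big(\Pi X_w,\Pi X_w,\Pi^\perp X_{w'},\Pi^\perp X_{w'}\big).$$

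**Local probes.** Let $i\in\mathbb V_t$ and let $\mathbb P$ be a set of neighbours of $i$. Take for $\mathbb W$ all nodes within distance 2 of $i$ in the skeleton. Let $\Pi$ project onto the residual of $X_i$ after regression on $X_{\mathbb P}$. Call the resulting vector $\theta(i,\mathbb P)$. We estimate it, and all partial covariances, by plugging in empirical moments.

**Separator probes.** Let $a,b$ be nodes of a free component $H$ at distance $\delta\ge2$. Here distances and neighbours are taken in $H$. For $1\le k<\delta$, define three sets:

- $\mathbb B_k$ is the connected component containing $b$ of $\{v:\mathrm{dist}(a,v)>k\}$.
- $\mathbb S_k$ is the set of nodes outside $\mathbb B_k$ with a neighbour in $\mathbb B_k$.
- $\mathbb W_k$ consists of $\mathbb S_k$ and its neighbours in $\mathbb B_k$.

The $k$th probe uses $\mathbb W_k$ and projects onto $\mathrm{span}(X_{\mathbb S_k})$. Let $\theta_k,\psi_k$ be its vector and scalar, and let $\omega_k=\det\mathrm{Cov}(X_{\mathbb S_k})$. Set
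$$\Theta_{ab}=(\omega_k^2\theta_k)_{1\le k<\delta},\qquad \Psi_{ab}=\sum_{1\le k<\delta}\omega_k^4\psi_k .$$

The determinants clear denominators, so these quantities are polynomials in the moments. The variables of a free component are i.i.d. over time. A product of moments therefore has an unbiased estimate, obtained by evaluating each factor at a different time within a block of $O(1)$ times. Unbiasedness matters here, because even small biases would accumulate over the probes.

We average these estimates over disjoint blocks. The first half of the trajectory gives $\hat\Theta_{ab}$ and $\hat\Psi_{ab}$, and the second half gives $\hat\Theta'_{ab}$.

### 4.2 The algorithm and its guarantee

Fix $\alpha\le1/4$. Put $L=\log(d/\alpha)$ and $\eta=C_0L^{C_0}/\sqrt T$, where $C_0$ is the constant of Lemma 7.

> **Algorithm 1 (Pooled CBNB).**
>
> 1. **Skeleton.** For $u,v,\mathbb S$ as in Section 2.1, say that $\mathbb S$ *separates* $u,v$ if $|\hat\Sigma_{uv\cdot\mathbb S}|<\lambda/2$. Join the pairs that no set separates, and orient lagged edges by time.
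> 2. **Single edges.** For adjacent $i,j\in\mathbb V_t$, claim $i\to j$ if $\|\hat\theta(i,\mathbb P)\|>\eta$ for every set $\mathbb P$ of neighbours of $i$ that contains $j$.
> 3. **Equivalence class.** Consider each unshielded triple $u-w-v$ with $w,v\in\mathbb V_t$. Mark it as a collider if no separating set contains $w$, and as a non-collider if all do. If some triple is left unmarked, stop. Otherwise, compute the equivalence class and claim the instantaneous edges common to its members.
> 4. **Pooling.** In each free component, reject $a$ as the source if, for some $b$ at distance $\delta\ge2$,
> $$\langle\hat\Theta_{ab},\hat\Theta'_{ab}\rangle>\sqrt\delta\,\eta^2\qquad\text{or}\qquad|\hat\Psi_{ab}|>\sqrt\delta\,\eta .$$
> If some node survives, claim the edges of the component that are common to all members of the class whose source survives.

**Theorem 1.** *There is a constant $C$ with the following property. Suppose that Assumptions 1 and 2 hold and that $T\ge CL^C$. Then, with probability at least $1-\alpha$, Algorithm 1 satisfies all of the following.*

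1. *The skeleton is correct and every claim is true.*
2. *Under Assumption 4, if $T\ge CL^C/\kappa^2$, then every instantaneous edge is claimed.*
3. *Under Assumption 3, every edge with $m(e)=\infty$ is claimed.*
4. *Under Assumptions 3 and 4, every edge with*
$$T\ge\frac{CL^C}{\kappa^2\sqrt{m(e)}}$$
*is claimed. Under Assumptions 3 and 4⁺, every edge with $T\ge CL^C/(\kappa^2m(e))$ is claimed.*

By item 1, Gaussian noise or a failure of orientation faithfulness can leave edges undecided, but does not compromise soundness.

### 4.3 Optimality

**Theorem 2.** *There are absolute constants $c_0,\kappa_0>0$ with the following property. Fix any graph, coefficients and scales for which Assumptions 1–3 hold with Gaussian noise. Fix an edge with $m(e)<\infty$, and let $\kappa\le\kappa_0$.*

*Suppose that a procedure is $\frac14$-sound on the models satisfying Assumptions 1–4. Suppose also that, for the fixed coefficients and scales, it claims $e$ with probability at least $\frac34$ whenever the noise satisfies Assumptions 1 and 4. Then*
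$$T\ge\frac{c_0}{\kappa^2\sqrt{m(e)}} .$$
*If Assumption 4 is replaced by Assumption 4⁺ throughout, then $T\ge c_0/(\kappa^2m(e))$.*

The procedure may know the covariance and the equivalence class, and may use unlimited computation.

### 4.4 Limits of the other approaches

**Theorem 3.** *For each $\kappa\le\kappa_0$ there is a noise law $p_+$ satisfying Assumptions 1 and 4⁺ with the following property. Consider a model satisfying Assumptions 1–3 in which all noises have law $p_+$, and an instantaneous edge $e=(i\to j)$.*

- *(a) **Without a functional model.** If $m(e)<\infty$, the same law of the data is generated by a model with unrestricted mechanisms whose graph lies in $[\mathcal G]$ and reverses $e$.*
- *(b) **Without faithfulness.** Suppose that $e$ is the only directed path from $i$ to $j$. Let a procedure be $\frac14$-sound under Assumptions 1 and 4⁺ alone, with degree bound $3\Delta$. If it claims $e$ with probability at least $\frac34$, then $T\ge c_0/\kappa^2$.*
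- *(c) **One cycle group at a time.** In the running example, let a procedure see only the skeleton and the series $i$ and $j$. Let it be $\frac14$-sound under Assumptions 1–3 and 4⁺. If it claims $e$ with probability at least $\frac34$, then $T\ge c_0/\kappa^2$.*

The two models used to prove (b) order $i$ and $j$ differently. The same bound therefore applies to the first step of NBCB, if that step is to find a causal order without faithfulness. Item (c) applies to CBNB, because each edge of a path is its own undirected cycle group.

### 4.5 Complexity analysis

Steps 1 and 3 examine $d^{O(\Delta)}$ sets. Step 2 uses $O(d)$ probes and Step 4 uses $O(d^3)$, each of bounded size. The edges common to the members of a class with a given source are found in polynomial time by the rules of Meek (1995). The running time is thus $Td^{O(\Delta)}$.

## 5 The running example

**Corollary 1.** *Consider the directed path with $\kappa=d^{-1/4}\le\kappa_0$, and any noise satisfying Assumptions 1 and 4. If $T\ge CL^C$, then with probability at least $1-\alpha$ Algorithm 1 makes no false claim and leaves at most $d/L^2$ edges undecided.*

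*With noise $p_+$, the procedures in Theorem 3(b) and (c) need $T\ge c_0\sqrt d$ for any one edge. A procedure that is $\alpha$-sound under Assumptions 2 and 3 with unrestricted mechanisms claims any given edge with probability at most $\alpha$, whatever $T$ is.*

*Under Assumption 4⁺, the same holds with $\kappa=d^{-1/2}$ and with $d$ in place of $\sqrt d$.*

The table gives the required length for the edge $k\to k+1$, omitting polylogarithmic factors.

| Procedure | Assumption 4 | Assumption 4⁺ |
|---|---|---|
| Constraint-based | impossible | impossible |
| Noise-based | at least $\kappa^{-2}$ | at least $\kappa^{-2}$ |
| Hybrid, one cycle group at a time | at least $\kappa^{-2}$ | at least $\kappa^{-2}$ |
| Best hybrid | $1+\kappa^{-2}k^{-1/2}$ | $1+\kappa^{-2}k^{-1}$ |

## 6 Discussion

The results give a reason to run the constraint-based step first: it tells the noise-based step which evidence may be added up. They also show a statistical cost of splitting the graph into cycle groups. On a path, the whole gain comes from pooling across groups.

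Under Assumptions 1–4, edges fall into three regimes. If $m(e)=\infty$, constraints settle the edge. If $m(e)$ is bounded, no procedure improves on $\kappa^{-2}$. If $m(e)$ is large and finite, pooling helps. With bounded degree, the last regime occurs only in free components, whose series have no lagged parents. They may still drive other series with a lag.

There are several limitations. We assume linear mechanisms and no hidden confounders, and strong faithfulness is restrictive in its own right (Uhler et al., 2013). The dependence on $\Delta,\gamma,K,\lambda,R$ and the power of the logarithm are not optimized, and we report no experiments. Without Assumption 3 we prove soundness and the rate $\kappa^{-2}$, but we do not determine the optimal rate for each edge.

## 7 Conclusion

In sparse, regular, strongly faithful linear time series, the data needed to orient an edge are determined, up to polylogarithmic factors, by the non-Gaussianity of the noise and the reversal cost of the edge. A polynomial-time hybrid attains this rate. It can succeed with polylogarithmically many observations where noise-based procedures need polynomially many and constraint-based procedures cannot succeed.

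## Appendix A Proofs

### A.1 Equivalence classes

We first reduce to a finite graph. Keep the nodes $\mathbb V^{\mathrm w}$ and the edges pointing into $\mathbb V_t$, and give each lagged node two new private parents. Every Markov equivalent DAG has a collider at each lagged node, and hence directs all lagged edges into $\mathbb V_t$. The equivalence class of this finite DAG therefore corresponds exactly to $[\mathcal G]$.

Call an orientation *moral* if it is acyclic and has no unshielded collider. We use two standard facts.

- **(F1)** (Andersson et al., 1997.) Chain components are chordal induced subgraphs. An outside parent of one node of a component is a parent of all its nodes. The members of the class are obtained by choosing a moral orientation of each component independently.
- **(F2)** (Chickering, 1995.) If two equivalent DAGs differ on $m$ edges, one can be turned into the other by reversing these edges one at a time, so that each edge is covered when it is reversed. An edge $i\to j$ is *covered* if $\mathrm{Pa}(j)=\mathrm{Pa}(i)\cup\{i\}$.

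By (F1), a component that is not free has at most $\Delta$ nodes. Its edges therefore have $m(e)\le\Delta^2$.

For a set $\mathbb D$ in a free component $H$, let $N(\mathbb D)$ be the set of nodes of $H\setminus\mathbb D$ with a neighbour in $\mathbb D$.

**Lemma 1.**

*(i) If $\mathbb D,\mathbb D'\subseteq H$ are disjoint connected sets with no edge between them, then $N(\mathbb D)\cap N(\mathbb D')$ is a clique.*

*(ii) A moral orientation of $H$ has exactly one source. If a connected set $\mathbb D$ contains it, then every $s\in N(\mathbb D)$ has a parent in $\mathbb D$, and all parents of $s$ lie in $\mathbb D\cup N(\mathbb D)$.*

*Proof.* (i) Suppose that two nodes of the intersection are not adjacent. Shortest paths between them through $\mathbb D$ and through $\mathbb D'$ then form a chordless cycle of length at least 4. This contradicts chordality.

(ii) Every induced path starting at a source is directed away from it, since its first edge is and there is no unshielded collider. As $H$ is connected, the source is unique. A shortest path from the source to $s$ within $\mathbb D\cup\{s\}$ is induced, so $s$ has a parent in $\mathbb D$. Every other parent of $s$ is adjacent to that one. ∎

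**Lemma 2.** *Let $b$ be the true source of $H$. If a moral orientation with source $a$ reverses the edge $e$, then $m(e)\le C_1(\mathrm{dist}(a,b)+1)$, where $C_1=\Delta^2(\Delta+1)$.*

*Proof.* Consider the graph formed by the edges on which the two orientations disagree. Let $F$ be its connected component containing $e$. In the true orientation, reverse only the edges of $F$.

We check that the result is moral. Each node has its parent set from one of the two orientations, so no unshielded collider appears. In a chordal graph, a shortest directed cycle is a triangle. A triangle with an edge in $F$ has all its disagreeing edges in $F$, so it follows the second orientation. Every other triangle follows the true one. Hence there is no directed cycle, and $m(e)$ is at most the number of edges of $F$.

Let $\Gamma$ be a shortest path from $a$ to $b$, and divide $H$ into layers by distance from $\Gamma$. For $k\ge1$, the layers below $k$ form a connected set containing both sources. By Lemma 1(ii), both orientations direct every edge between layers $k$ and $k+1$ towards layer $k+1$. So $F$ lies either within layers 0 and 1, or within a single layer $k\ge2$.

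In the first case, $F$ has at most $(\Delta+1)(\mathrm{dist}(a,b)+1)$ nodes. In the second case, apply Lemma 1(i) to $F$ and the union of the layers below $k-1$. The neighbours of $F$ in layer $k-1$ form a clique, so there are at most $\Delta+1$ of them. Every node of $F$ is adjacent to one of them, so $F$ has at most $\Delta(\Delta+1)$ nodes. Multiplying by $\Delta$ bounds the number of edges. ∎

### A.2 Population values of the probes

For linear forms $z_1,\dots,z_r$, independence of the noises gives
$$\mathrm{cum}(z_1,\dots,z_r)=\sum_v\mathrm{cum}_r(\xi_v)\prod_{l=1}^r\langle z_l,\xi_v\rangle. \tag{1}$$

By Assumption 1, the norm of a linear combination of the $X_v$ is comparable to the Euclidean norm of its coefficients. Also $\sigma_v^2\in[1/K,K]$, since it is a residual variance. Applying Assumption 2 with $\mathbb S=\mathrm{Pa}(v)\setminus\{u\}$ gives
$$|\beta_{vu}|\ge\lambda/K\qquad(u\in\mathrm{Pa}(v)). \tag{2}$$

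Say that a probe *splits* $\xi_u$ if $\xi_u\in\mathrm{span}(X_{\mathbb W})$, $\|\Pi\xi_u\|\ge c$ and $\|\Pi^\perp\xi_u\|\ge c$.

**Lemma 3.** *Consider a probe with $|\mathbb W|=O(1)$.*

*(i) If no noise is correlated both with some $\Pi X_w$ and with some $\Pi^\perp X_{w'}$, for $w,w'\in\mathbb W$, then $\theta=0$ and $\psi=0$.*

*(ii) Suppose that the probe splits some $\xi_u$. Under Assumption 4, $\|\theta\|\ge c\kappa$. Under Assumption 4⁺, $|\psi|\ge c\kappa$, and $\psi$ has the common sign of the fourth cumulants.*

*Proof.* Part (i) follows from (1).

For (ii), $\xi_u$ is a combination of $X_{\mathbb W}$ with bounded coefficients. So the cumulant of order $r$ on the left below is a combination of coordinates of $\theta$ with bounded coefficients:
$$\mathrm{cum}(\Pi\xi_u,\Pi^\perp\xi_u,\xi_u,\dots,\xi_u)=\mathrm{cum}_r(\xi_u)\,\|\Pi\xi_u\|^2\,\|\Pi^\perp\xi_u\|^2 .$$
The identity holds because $r\ge3$, so one argument is $\xi_u$ itself and only the term $v=u$ of (1) remains. Choosing $r$ by Assumption 4 gives $\|\theta\|\ge c\kappa$.

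Again by (1),
$$\psi=\sum_v\mathrm{cum}_4(\xi_v)\Big(\sum_{w\in\mathbb W}\langle\Pi X_w,\xi_v\rangle^2\Big)\Big(\sum_{w\in\mathbb W}\langle\Pi^\perp X_w,\xi_v\rangle^2\Big).$$
Under Assumption 4⁺ no two terms have opposite signs. The number $\|\Pi\xi_u\|^2=\langle\Pi\xi_u,\xi_u\rangle$ is a combination of the $\langle\Pi X_w,\xi_u\rangle$ with bounded coefficients. So for $v=u$ the first bracket is at least $c$. The same argument applies to the second bracket. ∎

**Lemma 4.** *Let $i,j\in\mathbb V_t$ be adjacent. If $j\to i$, then $\theta(i,\mathrm{Pa}(i))=0$. If $i\to j$ and Assumption 4 holds, then $\|\theta(i,\mathbb P)\|\ge c\kappa$ for every set $\mathbb P$ of neighbours of $i$ containing $j$.*

*Proof.* For $\mathbb P=\mathrm{Pa}(i)$, the projection is onto $\xi_i$, and Lemma 3(i) applies.

Now let $i\to j$ and $j\in\mathbb P$. Let $z$ be the normalized residual of $X_i$ on $X_{\mathbb P}$, and put $\mathbb F=\mathbb P\cup\{i\}$. The matrix $(\langle X_w,\xi_u\rangle)_{w,u\in\mathbb F}$ is triangular in a causal order. Its size and entries are bounded, and its diagonal entries are $\sigma_u\ge K^{-1/2}$. Its inverse is therefore bounded.

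Since $z$ is a unit vector in $\mathrm{span}(X_{\mathbb F})$, some $u\in\mathbb F$ satisfies $\|\Pi\xi_u\|=|\langle z,\xi_u\rangle|\ge c$. The node $u$ and its parents lie in $\mathbb W$, so $\xi_u\in\mathrm{span}(X_{\mathbb W})$.

There is also a node $w\in\mathbb P$ with $|\langle\xi_u,X_w\rangle|\ge c$. If $u\in\mathbb P$, take $w=u$. If $u=i$, take $w=j$ and use $\sigma_i\langle\xi_i,X_j\rangle=\Sigma_{ij\cdot\mathrm{Pa}(i)}$ with Assumption 2. As $X_w$ is orthogonal to $z$, we get $\|\Pi^\perp\xi_u\|\ge c$. The probe splits $\xi_u$, and Lemma 3(ii) applies. ∎

**Lemma 5.** *Let $a,b$ be at distance $\delta\ge2$ in a free component. Then $|\mathbb W_k|=O(1)$, and each node belongs to at most two of the sets $\mathbb W_k$. Moreover:*

*(i) If $a$ is the true source, then $\Theta_{ab}=0$ and $\Psi_{ab}=0$.*

*(ii) If $b$ is the true source, then $\|\Theta_{ab}\|^2\ge c\kappa^2\delta$ under Assumption 4, and $|\Psi_{ab}|\ge c\kappa\delta$ under Assumption 4⁺.*

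*Proof.* Let $\mathbb D_k=\{v:\mathrm{dist}(a,v)<k\}$. The set $\mathbb S_k=N(\mathbb B_k)$ is nonempty, and its nodes are at distance exactly $k$ from $a$. Hence $\mathbb S_k\subseteq N(\mathbb D_k)$, and $\mathbb S_k$ is a clique by Lemma 1(i). The other nodes of $\mathbb W_k$ are at distance $k+1$ from $a$. This proves the first assertions, and also $c\le\omega_k\le C$.

(i) By Lemma 1(ii) applied to $\mathbb D_k$, every edge between $\mathbb S_k$ and $\mathbb B_k$ points into $\mathbb B_k$. Since the component is free, $X_{\mathbb S_k}$ involves no noise from $\mathbb B_k$. For $w\in\mathbb B_k$, the variable $X_w$ is a combination of $X_{\mathbb S_k}$ and of noises from $\mathbb B_k$. So $\Pi^\perp X_w$ involves only those noises. For $w\in\mathbb S_k$ it is zero. Lemma 3(i) applies.

(ii) Take $s\in\mathbb S_k$. By Lemma 1(ii) applied to $\mathbb B_k$, it has a parent $p\in\mathbb B_k$, and all its parents lie in $\mathbb W_k$. Thus $\xi_s\in\mathrm{span}(X_{\mathbb W_k})$, and
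$$\|\Pi\xi_s\|\ge\langle\xi_s,X_s\rangle/\|X_s\|\ge1/K.$$
The coefficient of $X_p$ in $\Pi^\perp\xi_s$ is $-\beta_{sp}/\sigma_s$, so (2) gives $\|\Pi^\perp\xi_s\|\ge c$. Each of the $\delta-1\ge\delta/2$ probes therefore splits a noise. Apply Lemma 3(ii) and sum over $k$. ∎

### A.3 Concentration

We use the following consequence of Theorem 1.4 of Adamczak and Wolff (2015), obtained by bounding each of their tensor norms by the Hilbert–Schmidt norm. Let $f$ be a polynomial of degree $q$ in finitely many independent variables satisfying $\mathbb E\exp(\xi_v^2/K)\le2$. Then, for $p\ge2$,
$$\|f-\mathbb Ef\|_{L^p}\le C_{q,K}\,p^{q/2}\sum_{l=1}^q\|\mathbb E D^lf\|_{\mathrm{HS}}, \tag{3}$$
where $D^lf$ is the tensor of derivatives of order $l$.

**Lemma 6.** *Let $h_1,\dots,h_M$ be polynomials in the observations, with bounded degrees and coefficients. Suppose that each involves $O(1)$ observations, and that each observation appears in $O(1)$ of them. For $y\in\mathbb R^M$ and $x\ge2$, with probability at least $1-e^{-x}$,*
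$$\Big|\sum_ky_k(h_k-\mathbb Eh_k)\Big|\le Cx^C\|y\| .$$

*Proof.* Let $f=\sum_k y_kh_k$, and first differentiate with respect to the observations. Their moments of any fixed order are bounded. Each entry of $\mathbb ED^lf$ receives contributions from $O(1)$ indices $k$, and each $k$ contributes to $O(1)$ entries. Hence $\|\mathbb ED^lf\|_{\mathrm{HS}}\le C\|y\|$.

The linear map from noises to observations has norm at most $\sum_\ell\|A_\ell\|_{\mathrm{op}}\le C$. The same bound therefore holds for derivatives with respect to the noises. Apply (3) and Markov's inequality with $p=x$. ∎

**Lemma 7.** *There is a constant $C_0$ with the following property. Let $\eta=C_0L^{C_0}/\sqrt T$, and suppose that $\eta\le c$. With probability at least $1-\alpha$, all the partial covariances of Step 1 and all the vectors $\theta(i,\mathbb P)$ are estimated within $\eta$. Moreover, for all pairs $a,b$ at distance $\delta\ge2$ in a true free component,*
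$$\big|\langle\hat\Theta_{ab},\hat\Theta'_{ab}\rangle-\|\Theta_{ab}\|^2\big|\le\|\Theta_{ab}\|\,\eta+\sqrt\delta\,\eta^2,\qquad|\hat\Psi_{ab}-\Psi_{ab}|\le\sqrt\delta\,\eta . \tag{4}$$

*Proof.* We apply Lemma 6 at most $d^{O(1)}$ times with $x=CL$, and take a union bound. Write $\varepsilon=Cx^C/\sqrt T$.

Every required empirical moment is a time average of monomials, so it lies within $\varepsilon$ of its expectation. At time $t$, an observed variable differs from its stationary version by at most $Ce^{-t/K}$ in $L^R$. The expectation is therefore within $C/T$ of the stationary moment. Partial covariances and local vectors are Lipschitz functions of $O(1)$ moments, as long as these are bounded and the covariance eigenvalues exceed $1/(2K)$. This proves the first assertion.

Fix $a,b$, and put $V=\hat\Theta_{ab}-\Theta_{ab}$ and $V'=\hat\Theta'_{ab}-\Theta_{ab}$. These vectors are independent and centred, and their dimension is at most $C\delta$. By Lemma 5, the polynomials indexed by a coordinate and a time block satisfy the hypotheses of Lemma 6. There are at least $cT$ blocks. For each fixed $y$, we thus have $|\langle y,V\rangle|\le\varepsilon\|y\|$ with probability at least $1-e^{-x}$, and likewise for $V'$.

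Use this with $y=\Theta_{ab}$, and with the coordinate vectors, which gives $\|V\|\le C\sqrt\delta\,\varepsilon$. Then condition on $V$ and use it for $V'$ with $y=V$. Since
$$\langle\hat\Theta_{ab},\hat\Theta'_{ab}\rangle-\|\Theta_{ab}\|^2=\langle\Theta_{ab},V+V'\rangle+\langle V,V'\rangle,$$
the error is at most $2\|\Theta_{ab}\|\varepsilon+C\sqrt\delta\,\varepsilon^2$.

Finally, Lemma 6 with equal weights on the $\delta-1$ probes gives $|\hat\Psi_{ab}-\Psi_{ab}|\le\sqrt\delta\,\varepsilon$. Choose $C_0$ to absorb the constants. ∎

### A.4 Proof of Theorem 1

Take $T\ge CL^C$ large enough that Lemma 7 applies and $\eta<\lambda/2$. We work on the event of that lemma.

**Item 1.** By Assumption 2, no adjacent pair is separated. Label a nonadjacent pair so that $v\in\mathbb V_t$ and $u$ is not a descendant of $v$. Then $\Sigma_{uv\cdot\mathrm{Pa}(v)}=0$, so $\mathrm{Pa}(v)$ separates the pair. The skeleton is therefore correct.

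For an unshielded triple $u-w-v$, this set $\mathrm{Pa}(v)$ contains $w$ exactly when $w$ is a non-collider. Indeed, the only remaining non-collider pattern is $v\to w\to u$, which would make $u$ a descendant of $v$. Hence every mark in Step 3 is correct, and if the algorithm continues it has found $[\mathcal G]$.

Step 2 makes no false claim, by Lemma 4. In Step 4 the true source survives, by Lemma 5(i) and (4). So that step makes no false claim either.

**Item 2.** By Lemma 4, Step 2 claims every true edge once $c\kappa>2\eta$.

**Item 3.** Under Assumption 3, no set of the wrong type is declared separating. Every triple is therefore marked, and Step 3 claims all edges with $m(e)=\infty$.

**Item 4.** If $m(e)\le3C_1$, the assertion follows from item 2 after increasing $C$. If $m(e)=\infty$, it is item 3. In the remaining case $e$ lies in a free component, since $3C_1>\Delta^2$. Let $b$ be its true source.

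Suppose that $e$ is not claimed. Then some moral orientation with a surviving source $a$ reverses $e$. By Lemma 2, the distance $\delta$ from $a$ to $b$ satisfies $\delta\ge2$ and $\delta\ge m(e)/(2C_1)$.

Under Assumption 4, the hypothesis on $T$ makes $\kappa^2\sqrt\delta/\eta^2$ exceed any prescribed constant, provided $C$ is large enough. Lemma 5(ii) then gives $\|\Theta_{ab}\|^2>5\sqrt\delta\,\eta^2$. By (4),
$$\langle\hat\Theta_{ab},\hat\Theta'_{ab}\rangle\ge\tfrac12\|\Theta_{ab}\|^2-\tfrac32\sqrt\delta\,\eta^2>\sqrt\delta\,\eta^2 .$$

Under Assumption 4⁺, the hypothesis makes $\kappa^2\delta/\eta^2$ large. Lemma 5(ii) gives $|\Psi_{ab}|>2\sqrt\delta\,\eta$, and hence $|\hat\Psi_{ab}|>\sqrt\delta\,\eta$.

In both cases $a$ is rejected, which is a contradiction. ∎

### A.5 Proofs of Theorems 2 and 3

**Noise laws.** Let $\varphi$ be the standard normal density. The functions $1,x^2,x^4$ are linearly independent on $[-1,1]$, so there is a bounded even function $g$ with
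$$\int g\varphi=\int x^2g\varphi=0,\qquad\int x^4g\varphi=1 .$$
Put $\kappa_0=1/(2\|g\|_\infty)$ and $G=\int g^2\varphi$. For $\kappa\le\kappa_0$, let $p_\pm=(1\pm\kappa g)\varphi$. These densities have mean 0, variance 1 and fourth cumulant $\pm\kappa$. They satisfy the tail condition of Assumption 1, because $p_\pm\le\frac32\varphi$ and $K\ge10$.

Consider $T$ draws from each of $n$ noise series, and compare their joint law with the standard Gaussian law. If all series have law $p_+$, then
$$1+\chi^2=(1+\kappa^2G)^{nT}\le\exp(nT\kappa^2G). \tag{5}$$
Suppose instead that each series receives an independent uniform sign, fixed over time. With $s,s'$ independent uniform signs, the resulting mixture satisfies
$$1+\chi^2=\big[\mathbb E(1+ss'\kappa^2G)^T\big]^n\le\cosh(T\kappa^2G)^n\le\exp\big(nT^2\kappa^4G^2/2\big). \tag{6}$$

**Reversing one edge.** Let $Z$ collect the parents of $i$ and $j$ other than $i$, and write
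$$X_i=\mu^\top Z+\sigma_i\xi_i,\qquad X_j=\beta X_i+\nu^\top Z+\sigma_j\xi_j .$$
Put $\tau=(\beta^2\sigma_i^2+\sigma_j^2)^{1/2}$, and make the orthogonal change of noises
$$\xi_j'=\frac{\beta\sigma_i\xi_i+\sigma_j\xi_j}{\tau},\qquad\xi_i'=\frac{\sigma_j\xi_i-\beta\sigma_i\xi_j}{\tau}.$$
With $\nu'=\beta\mu+\nu$, the two equations become
$$X_j=\nu'^\top Z+\tau\xi'_j,\qquad X_i=\mu^\top Z+\frac{\beta\sigma_i^2}{\tau^2}\big(X_j-\nu'^\top Z\big)+\frac{\sigma_i\sigma_j}{\tau}\xi_i'. \tag{7}$$
If the edge is covered, this reverses it without creating any adjacency.

*Proof of Theorem 2.* Let $\mathcal G'\in[\mathcal G]$ attain $m(e)$. Let $\mathbb J$ be the set of series incident to the reversed edges, so that $|\mathbb J|\le2m(e)$.

By (F2) and (7), there is a linear model on $\mathcal G'$ whose matrices are $A_\ell Q$, where $Q$ is orthogonal and acts only on the coordinates in $\mathbb J$. It has the same covariances as the original model, and $\mathcal G'$ has the same skeleton and unshielded colliders. Its edge coefficients are nonzero by (2). So it satisfies Assumptions 1–3 with the same constants.

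In both models, give the law $p_+$ to the noises outside $\mathbb J$. If the noises in $\mathbb J$ are Gaussian, rotation invariance shows that the two models generate the same law $P_0$ of the data.

Now give each series in $\mathbb J$ the law $p_+$ or $p_-$ at random. Call the resulting mixtures of data laws $P$ and $P'$. Every model in either mixture satisfies Assumptions 1–4.

Suppose that $T<c_0/(\kappa^2\sqrt{m(e)})$, with $c_0$ small. By (6) and data processing, both $P$ and $P'$ are within total variation distance $1/8$ of $P_0$. But the procedure claims $e$ with probability at least $3/4$ under $P$, and at most $1/4$ under $P'$. This is a contradiction.

For Assumption 4⁺, use $p_+$ for every noise and replace (6) by (5). ∎

*Proof of Theorem 3.* (a) Apply (F2). At each covered reversal, rewrite the kernel $p(x_i\mid z)\,p(x_j\mid x_i,z)$ as $p(x_j\mid z)\,p(x_i\mid x_j,z)$. The law of the data does not change. Each resulting kernel can be realized as a function of the parents and an independent uniform noise.

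(b) Apply (7) to $e$. The new graph contains $j\to i$, and any other new edges go from nodes of $Z$ to $i$ or $j$. A directed cycle would require either a cycle in $\mathcal G$ or a second directed path from $i$ to $j$. So the new graph is acyclic.

Each of $i,j$ gains at most $\Delta$ parents, and each node at most doubles its number of children. Degrees are thus at most $3\Delta$. Covariances and the norms $\|A_\ell\|_{\mathrm{op}}$ are unchanged. With noise $p_+$, the new model therefore belongs to the stated class. Now repeat the proof of Theorem 2, using (5) with $n=2$.

(c) Compare the directed path with its mirror image, both with noise $p_+$. In each, the pair $(X_i,X_j)$ has unit variances and correlation $1/2$.

For a centred variable $Y$ of variance 1, let $D(Y)$ be its relative entropy from the standard Gaussian. The entropy power inequality, in the form given by Lieb (1978), states that $D(\sum_k y_k\xi_k)\le\sum_k y_k^2D(\xi_k)$ when $\sum_k y_k^2=1$. Also $D(\xi_k)\le\kappa^2G$, since relative entropy is at most $\chi^2$.

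In the directed path, the relative entropy of the pair from its Gaussian counterpart is therefore $D(X_i)+D(\xi_j)\le2\kappa^2G$. The same bound holds in the mirror image. By Pinsker's inequality, the two laws of the observed pair of series are within total variation distance $2\sqrt{T\kappa^2G}$. The procedure requires this distance to be at least $1/2$, so $T\ge1/(16G\kappa^2)$. ∎

### A.6 Proof of Corollary 1

At each time, the directed path has covariance matrix $(2^{-|i-j|})$, with eigenvalues in $[1/3,3]$. Different times are independent. So Assumption 1 holds with $\Delta=2$ and $K=10$.

The precision matrix is tridiagonal, with diagonal entries at most $5/3$ and adjacent entries $-2/3$. A matrix of partial covariances is the inverse of a principal submatrix $J$ of it, and
$$J^{-1}=\tfrac35\sum_{n\ge0}\big(I-\tfrac35J\big)^n .$$
Every term has nonnegative entries. Adjacent nodes therefore have partial covariance at least $6/25$. Nodes at distance two have partial covariance at least $12/125$ when the middle node is not conditioned on. Thus Assumptions 2 and 3 hold with $\lambda=12/125$, for every $d$.

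Recall that $m(k\to k+1)=k$, and let $k\ge d/L^2$. If $\kappa=d^{-1/4}$, then $1/(\kappa^2\sqrt k)\le L$. If $\kappa=d^{-1/2}$, then $1/(\kappa^2k)\le L^2$. Theorem 1 gives the upper bounds after increasing $C$, and Theorem 3 gives the lower bounds. ∎
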